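# A Short Proof That Decentralized Control of Markov Decision Processes Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon planning for two or more agents with private observations is known to be complete for nondeterministic exponential time. We give a short proof. The reduction starts from the usual tiling problem, but its dynamics are a single Markov chain with fifteen states, which depends neither on the instance nor on the agents' actions. The chain repeatedly subdivides a grid while keeping the two agents in equal or adjacent cells. Its state is simply the pair of current observations. One argument therefore covers both the DEC-POMDP and the two-agent DEC-MDP, for which the published reduction is considerably more involved.

## 1 Introduction

A team of agents often has to act on information that its members cannot share. The standard model of this situation is the decentralized partially observable Markov decision process (DEC-POMDP). When the agents' current observations together determine the state, the model is called a DEC-MDP. Bernstein, Zilberstein, and Immerman (2000) proved that the finite-horizon problem is NEXP-complete for DEC-POMDPs with at least two agents and for DEC-MDPs with at least three. This paper asks how little machinery that result needs.

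The original proof is the simplest earlier one known to us. The environment draws two independent positions in an exponentially large grid, shows one to each agent, and asks each agent for a tile. Since the positions do not fit in the state, a product of six automata processes their bits to find out how they are related. The states of these automata are partly hidden from both agents, which left the two-agent DEC-MDP open. Bernstein, Givan, Immerman, and Zilberstein (2002) settled that case with a protocol of several phases, in which the agents repeat their positions back to the environment and are spot-checked for honesty.

There is related work on games with imperfect information. Berwanger and Mathew (2014) also use tilings for lower bounds, and prove NEXP-completeness for a class of coordination games. Berwanger and van den Bogaard (2015) study games in which an uncontrolled finite graph produces two correlated observation sequences, as it does here. The power of questioning two isolated players goes back to Peterson and Reif (1979) and to two-prover proof systems (Babai et al., 1991).

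We keep three ideas from Bernstein et al. (2000): the reduction from tiling, the reading of a policy as a tiling, and the four conditions enforced by the reward. What we change is how the positions are produced. We use the familiar quadtree addressing of a grid, and generate only pairs of cells that are equal or adjacent. Two observations then do all the work:

1. Equal or adjacent cells lie inside equal or adjacent cells of the next coarser grid.
2. The offset between two such cells can be read from the last bits of their coordinates.

So the environment needs to remember only the bits it has just announced, together with one flag for the corner. This proves NEXP-completeness for both models and every fixed number $m\ge 2$ of agents.

## 2 Centralized Models

A *Markov decision process (MDP)* has a finite state set $S$, a start state $s_0$, finite action sets, transition probabilities $P(s'\mid s,a)$, and rewards $R(s,a)$. For a horizon $T$, the *value* of a policy is

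$$E\left[\sum_{t=0}^{T}R(s_t,a_t)\right].$$

In a *partially observable* MDP (POMDP), the agent does not see the state. After each transition it receives an observation $o$ with probability $O(o\mid a,s')$, and it chooses actions as a function of the observations received so far.

## 3 Decentralized Models

In a *DEC-POMDP* with $m$ agents, the action $a=(a^1,\dots,a^m)$ and the observation $o=(o^1,\dots,o^m)$ are tuples. Agent $i$ chooses $a^i$ and sees only $o^i$. The actions available to it may depend on its latest observation. A *local policy* for agent $i$ assigns an available action to each history $o^i_1,\dots,o^i_t$, including the empty history at time $0$. A *joint policy* consists of one local policy per agent. A *DEC-MDP* is a DEC-POMDP in which the current observation tuple always determines the current state.

An instance of **DEC-POMDP**$_m$ consists of an $m$-agent DEC-POMDP given by explicit tables of rational numbers, a horizon $T<|S|$, and an integer $K$. The question is whether some joint policy has value at least $K$. The problem **DEC-MDP**$_m$ is the restriction to DEC-MDPs. Bernstein et al. (2000) also require table entries to have a constant number of bits. Our lower bound meets that requirement, and our upper bound does not need it.

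## 4 Complexity Results

For one agent, the problem is P-complete for MDPs and PSPACE-complete for POMDPs (Papadimitriou & Tsitsiklis, 1987). For several agents the relevant class is $\mathrm{NEXP}=\bigcup_c\mathrm{NTIME}(2^{n^c})$.

Write $\mathbf 0=(0,0)$ and $G_t=\{0,\dots,2^t-1\}^2$. An instance of **TILING** consists of a finite set $A$ of tile types, a corner tile $\tau\in A$, relations $H,V\subseteq A\times A$, and a positive integer $k$ in unary. A function $f:G_t\to A$ is a *consistent tiling* of $G_t$ if $f(\mathbf 0)=\tau$ and

$$(f(i,j),f(i+1,j))\in H,\qquad (f(i,j),f(i,j+1))\in V$$

whenever the cells involved lie in $G_t$. Deciding whether $G_k$ has a consistent tiling is NEXP-hard. This is the textbook problem (Papadimitriou, 1994) used in the original proof, which also takes the side of the grid to be a power of two. For completeness, the appendix gives the standard proof of hardness in exactly this form.

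**Theorem 1** *The problem* **DEC-POMDP**$_m$ *is NEXP-complete for every fixed $m\ge2$.*

**Proof.** For membership, let $n$ be the input length. Since $T<|S|\le n$, each agent has at most $(n+1)^n$ histories, so we can guess a joint policy in exponential time. Its value is a sum over at most $n^{(m+1)n}$ sequences of states and observation tuples, each contributing its probability times its total reward. If $\Delta$ is the product of the denominators in the input, every term is an integer of polynomial length divided by $\Delta^{2T+1}$. The value can thus be computed exactly, and compared with $K$, in exponential time.

For hardness, it suffices to treat $m=2$, since further agents can be given one action and one observation each. Fix an instance of **TILING**. Let

$$D=\{(0,0),(1,0),(0,1)\},$$

and let $C_{(0,0)}$, $C_{(1,0)}$, $C_{(0,1)}$ be equality on $A$, $H$, and $V$, respectively. Call a pair of cells $(p,q)$ *close* if $q-p\in D$.

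Informally, both agents start in the only cell of $G_0$. At each step every cell is cut into four, and each agent is moved into one quarter of its cell, in such a way that the pair stays close. Each agent learns which quarter it entered and names a tile for it.

*States and observations.* A state is a triple $(u,v,z)$ with $u,v\in\{0,1\}^2$ and $z\in\{0,1\}$, such that $u\oplus v\in D$, and $z=1$ only if $u=\mathbf 0$. Here $\oplus$ is coordinatewise addition modulo 2. There are $12+3=15$ states, and the start state is $(\mathbf 0,\mathbf 0,1)$. Agent one observes $(u,z)$, and agent two observes $v$.

*Transitions.* From $(u,v,z)$, whatever the actions, the process moves to $(u',v',z')$. The pair $u',v'\in\{0,1\}^2$ is chosen uniformly among the solutions, in integer arithmetic, of

$$2(u\oplus v)+v'-u'\in D, \tag{1}$$

and $z'=1$ exactly when $z=1$ and $u'=\mathbf 0$. There are eight solutions if $u=v$, and two otherwise. Reducing (1) modulo 2 gives $u'\oplus v'\in D$, so the new triple is a state.

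*Actions and rewards.* Each agent's action set is always $A$. The reward for actions $(a^1,a^2)$ in state $(u,v,z)$ is $0$ if

$$(a^1,a^2)\in C_{u\oplus v}\qquad\text{and}\qquad (z=1\ \Rightarrow\ a^1=\tau), \tag{2}$$

and $-1$ otherwise.

Set $T=k$ and $K=0$. To satisfy $T<|S|$, add $k$ unreachable absorbing states, each with reward $0$ and an observation pair of its own. The tables can be written in polynomial time, and their entries lie in $\{-1,0,\frac18,\frac12,1\}$.

To verify the reduction, let $(u_t,v_t,z_t)$ be the state at time $t$, and define cells $p_t,q_t\in G_t$ by

$$p_0=q_0=\mathbf 0,\qquad p_{t+1}=2p_t+u_{t+1},\qquad q_{t+1}=2q_t+v_{t+1}.$$

Thus $u_1,\dots,u_t$ are the binary digits of $p_t$, and $v_1,\dots,v_t$ are those of $q_t$. In particular, $z_t=1$ exactly when $p_t=\mathbf 0$.

*Claim. The values that $(p_t,q_t)$ takes with positive probability are exactly the close pairs in $G_t$. Moreover, $u_t\oplus v_t=q_t-p_t$.*

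The second statement follows from the first, because its two sides lie in $\{0,1\}^2$ and agree modulo 2. The first is clear for $t=0$. Suppose it holds for $t$. Then the left side of (1) equals $(2q_t+v')-(2p_t+u')$, so (1) permits precisely those moves after which the pair is close. Hence only close pairs occur at time $t+1$. Conversely, let $(p,q)$ be close in $G_{t+1}$. Halving and rounding down turns a coordinate difference of $0$ into $0$, and a difference of $1$ into $0$ or $1$. So $(\lfloor p/2\rfloor,\lfloor q/2\rfloor)$ is close in $G_t$. It occurs at time $t$ with positive probability, and the move from it to $(p,q)$ is permitted. This proves the claim.

At time $t$, agent one's history and the cell $p_t$ determine each other, since the flags $z_1,\dots,z_t$ are functions of the digits $u_1,\dots,u_t$. Likewise, agent two's history and $q_t$ determine each other. On the histories that can occur, a joint policy is therefore just an arbitrary sequence of pairs of functions

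$$f_t,g_t:G_t\to A\qquad(0\le t\le k),$$

where the agents play $f_t(p_t)$ and $g_t(q_t)$ at time $t$.

No reward is positive, so the value is at least $0$ if and only if (2) holds with probability one at every step. By the claim, this means that for every $t\le k$,

$$f_t(\mathbf 0)=\tau\qquad\text{and}\qquad (f_t(p),g_t(q))\in C_{q-p}\ \text{ for all close pairs }(p,q)\text{ in }G_t.$$

The conditions with $p=q$ say that $f_t=g_t$. The others then say that $f_t$ is a consistent tiling of $G_t$. So a joint policy of value at least $0$ yields a consistent tiling $f_k$ of $G_k$. Conversely, given a consistent tiling of $G_k$, taking $f_t=g_t$ to be its restriction to $G_t\subseteq G_k$ yields a joint policy of value $0$. □

**Theorem 2** *The problem* **DEC-MDP**$_m$ *is NEXP-complete for every fixed $m\ge2$.*

**Proof.** Membership is a special case of Theorem 1. In the process constructed above, the observations $(u,z)$ and $v$ together form the state, and each padding state has its own observation pair. The process is therefore already a DEC-MDP. □

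## 5 Discussion

The proof rests on the same tiling problem as that of Bernstein et al. (2000), and removes most of their construction. Rule (1) and a short induction replace the automata for equality and for the two kinds of adjacency, their regular expressions, and the product construction. There is no step counter and no division into phases, because tilings restrict to smaller squares and so the same reward can be applied at every step. Theorem 2 needs neither the third agent of that paper nor the repeat-and-check protocol of Bernstein et al. (2002).

The construction also shows how little is needed for hardness. The reachable states, their transition probabilities, and their observations are all fixed, and actions affect only the reward. By contrast, DEC-MDPs with independent transitions and observations give an NP-complete problem (Goldman & Zilberstein, 2004). In our process, too, each agent sees its own part of the state and cannot influence the other's. The difference is that the two parts move in a correlated way.

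Finally, the same process can be run forever with any fixed discount factor in $(0,1)$. By the argument above, value $0$ is attainable if and only if every $G_t$ has a consistent tiling. By König's lemma, this holds if and only if the whole quadrant has one, which is the undecidable origin-constrained domino problem (see Börger et al., 1997). So the existence of a joint policy meeting a given discounted value is undecidable already for two-agent DEC-MDPs with fifteen states.

## Appendix: Hardness of TILING

This is the classical encoding of a computation as a tiling, and nothing in it is new. See van Emde Boas (1997) or Schwarzentruber (2019) for variants.

Let $L\in\mathrm{NEXP}$. Simulate a nondeterministic machine for $L$ by a deterministic one-tape machine $M$ that reads its choices from a string $y\in\{0,1\}^\omega$ and loops forever in place of accepting. Its tape initially holds $\vdash w\,\#\,y$, with the marker $\vdash$ in cell $0$. The head starts in cell $1$ and never visits cell $0$. For a suitable polynomial $h$:

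- if $w\in L$, then for some $y$ the machine never rejects;
- if $w\notin L$, then for every $y$ it rejects in fewer than $2^{h(|w|)}$ steps.

Write configurations as strings over a finite alphabet $\Sigma$, attaching the machine's state to the scanned symbol. The next symbol in a cell is a function $\varphi(a,b,c)$ of its present symbol $b$ and its neighbors $a,c$. We take $\varphi(a,\vdash,c)={\vdash}$ for all $a,c$, and define $\varphi$ arbitrarily on other triples that never arise. The initial configurations for $w$ are the strings $x_0\cdots x_r\,y$, for a fixed prefix with $x_0={\vdash}$ and $r=|w|+1$.

A tile is a tuple $(a,b,c,\ell)$ with $a,b,c\in\Sigma$ and a label $\ell\in\{0,\dots,r+1,*\}$. We require that $b$ not carry the rejecting state, that $b=x_\ell$ if $\ell\in\{0,\dots,r\}$, and that $b\in\{0,1\}$ if $\ell=r+1$. A pair of tiles $(a,b,c,\ell),(a',b',c',\ell')$ belongs to

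- $H$ if $(a',b')=(b,c)$ and either $\ell=\ell'=*$ or $\ell'=\min(\ell+1,r+1)$ with $\ell\neq *$;
- $V$ if $b'=\varphi(a,b,c)$.

Let $\tau=(\vdash,x_0,x_1,0)$ and $k=h(|w|)+1$. This instance is computable from $w$ in polynomial time.

If $w\in L$, take a run that never rejects. Place at $(i,j)$ the contents of cells $i-1,i,i+1$ at time $j$, reading cell $-1$ as $\vdash$. Use the label $\min(i,r+1)$ when $j=0$, and $*$ otherwise. This is a consistent tiling of $G_k$.

Conversely, take a consistent tiling of $G_k$. The labels force the middle symbols of row $0$ to spell a prefix of an initial configuration. Consider the run from that configuration. By induction on $j$, the middle symbol at $(i,j)$ is the content of cell $i$ at time $j$ whenever $i+j<2^k$. If $w\notin L$, the rejecting state appears at some time $j<2^{k-1}$ in some cell $i\le j+1$. Then $i+j<2^k$, so that state appears in the middle symbol of a tile, which is impossible. Hence $w\in L$. □
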